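# Memory and Forgetting in Radial Deep Gaussian Processes on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Gaussian process can keep distinct inputs apart and still lose all knowledge of how far apart they were. We ask which architectures retain this knowledge at unbounded depth. We consider zero-mean priors on directed acyclic graphs (DAGs) whose kernels are mixtures of squared-exponential kernels. On every DAG, and for all hyperparameters, the sensitivity of a node to the log-distance between two inputs is at most $(8R)^{-1/2}$, where $R$ is a directed effective resistance. For networks of fixed node dimension obtained by unrolling a quasi-transitive graph, this is the only obstruction: memory is attainable at some node dimension if and only if the graph grows faster than linearly. The critical lattice dimension for uniformly mean-square Lipschitz, non-collapsed priors is therefore two. It rises to three if the kernels in each layer are shift-invariant. Memory at graph distance $L$ from the input requires order $L^2$ scalar Gaussian processes, and indegree four attains this. Finally, on every DAG, memory at a given input distance is confined to a set of common log-lengthscale shifts of measure $O(1/L)$. Short paths from the input are thus necessary for memory that is robust to the lengthscale.

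## 1 Introduction

Deep Gaussian processes (DGPs) compose independent random functions [2]. With increasing depth their priors can concentrate on constants, and the usual remedy is to reconnect the input to later layers [3, 4, 5]. Perlino, Hamelijnck, Johansen and Damoulas [1] extended the model to DAGs (DAG-DGPs) and asked how topology affects the preservation of information. They proved that input connections prevent collapse, and gave sufficient conditions for contraction and for survival in terms of indegree and outdegree.

Avoiding collapse is weaker than preserving information. For squared-exponential chains, Kozdoba and Mannor [6] located the collapse threshold and showed that the limit on the non-collapsed side is exchangeable. Distinct inputs then have distinct outputs, but nearby inputs are no more correlated than distant ones. Neither side of the threshold gives a useful regression prior.

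The question raised by [1] is whether a richer graph can escape both outcomes without input connections. We answer it for zero-mean priors with the radial kernels of Assumption 1. Our contributions are as follows.

- **A resistance bound on every DAG.** What a set of nodes retains about the distance between two inputs is bounded, in total variation, by a quantity that depends only on the graph and the node dimensions (Theorem 1).
- **A classification of unrolled graphs.** A quasi-transitive graph supports memory at unbounded depth, for some fixed node dimension, exactly when its growth is superlinear (Theorem 2). On the planar lattice we use lengthscales that follow a multiscale shear flow. Shift-invariant kernels cannot give a uniformly Lipschitz, non-collapsed prior there (Theorem 3).
- **The minimal size of a network with memory.** Order $L^2$ scalar nodes are necessary at distance $L$ from the input, and they suffice with indegree four (Theorem 4).
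- **A converse to the input-connection remedy.** On every DAG, memory at a given input distance survives a common rescaling of the lengthscales only on a set of logarithmic measure $O(1/L)$. This order is sharp (Theorem 5).

## 2 Deep Gaussian Processes on DAGs: from Collapse to Forgetting

**Setup.** Let $\mathcal G$ be a finite DAG with a single root $\rho$, which carries the input $F_\rho(x)=x\in\mathbb R^m$. Let $\mathcal U$ be the set of other nodes. Each $w\in\mathcal U$ has a dimension $d_w$ and an independent module $f_w\sim\mathrm{GP}(0,K_w)$, and
$$F_w(x)=f_w\big((F_p(x))_{p\in\mathrm{Pa}(w)}\big).$$
We write $L(w)$ for the number of edges in a shortest directed path from $\rho$ to $w$.

**Kernels.** The following assumption is in force throughout.

**Assumption 1 (Radial kernels).** For each $w\in\mathcal U$ there are $\tau_w>0$ and a probability measure $\nu_w\ne\delta_0$ on $[0,\infty)^{\mathrm{Pa}(w)}$ such that
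$$K_w(u,u')=\tau_w^2\,\kappa_w\big((\|u_p-u_p'\|^2)_p\big)I_{d_w},\qquad \kappa_w(z)=\int e^{-\langle s,z\rangle}\nu_w(ds).$$

This covers squared-exponential, rational-quadratic and Matérn parent kernels under additive, product and ANOVA fusion. It contains the non-constant Laplace-radial kernels of [1]. We call $K_w$ *squared-exponential* if $\nu_w$ is a point mass. Each incoming edge then has its own lengthscale, and an infinite lengthscale switches the edge off.

**Memory.** The joint law of the network at two inputs $a\neq b$ depends on them only through $r=\|a-b\|^2$. Define the prior correlation and the *memory* of $w$ by
$$k_w(r)=\frac{\mathbb E\langle F_w(a),F_w(b)\rangle}{d_w\tau_w^2},\qquad \mathcal I_w(r)=r\,|k_w'(r)|.$$
Consider a sequence of models, each with a distinguished node whose correlation is $k_n$.

- The sequence *forgets* if $k_n(r)-k_n(r')\to0$ for all $r,r'>0$. The correlation is then asymptotically that of a constant plus white noise. Collapse is a special case.
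- The sequence is *faithful* if $1-k_n(r)\le Cr$ for all $n,r$, and $\inf_n(1-k_n(1))>0$. The normalised priors are then uniformly mean-square Lipschitz and do not collapse.

A faithful sequence does not forget. Although forgetting is defined through pairs, it affects samples of every fixed size.

**Proposition 1 (Forgetting prevents prediction).** Consider a sequence of DAG-DGPs on $\mathbb R^m$, each with a list $B$ of observed nodes. Suppose that the number, dimensions and variances of these nodes are fixed, and that each of them forgets. Fix $N$ and $\sigma>0$. Draw independent inputs $x_i\sim\mu_i$, and let $Y_i$ be $F_B(x_i)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, for $i\le N$. For any two fixed lists of non-atomic laws $(\mu_i)$ and $(\mu_i')$, the total variation distance between the resulting laws of $(Y_1,\dots,Y_N)$ tends to zero.

The laws $\mu_i$ may be arbitrarily small perturbations of chosen design points. Thus the joint law of training and test responses ceases to depend on the design. This applies equally to intermediate observations, if the observed nodes forget.

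## 3 On Memory and Forgetting in DAG-DGPs

### 3.1 Resistance erases the input

For $B\subseteq\mathcal U$, call $h\ge0$ *admissible* if it vanishes on $B\cup\{\rho\}$ and $\sum_{v\in\gamma}h_v\ge1$ for every directed path $\gamma$ from $\rho$ to $B$. Define
$$\frac1{R(B)}=\min_{h\text{ admissible}}\sum_{v\in\mathcal U}d_vh_v^2,$$
with $R(B)=0$ if no admissible $h$ exists. This is the extremal-length form of effective resistance [14], where node $v$ is a resistor of resistance $1/d_v$ and current follows the edges. We write $R(w)$ for $R(\{w\})$.

**Theorem 1 (Resistance bounds memory).** On any DAG, let $P_r^B$ be the law of $(F_w(a),F_w(b))_{w\in B}$ when $\|a-b\|^2=r$. For all radial kernels and all $r,r'>0$,
$$\|P_r^B-P_{r'}^B\|_{\mathrm{TV}}\le\frac{|\log(r/r')|}{\sqrt{8R(B)}},\qquad \sup_{r>0}\mathcal I_w(r)\le\frac1{\sqrt{8R(w)}}.$$

The set $B$ can be an entire layer, and the hyperparameters can be tuned separately at every node. The order $R^{-1/2}$ is attained by chains when $R\ge1$ (App. C.1).

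Two lower bounds on $R$ will be useful. Suppose that disjoint sets $C_j\subseteq\mathcal U\setminus B$, of total dimensions $m_j$, each meet every path from $\rho$ to $B$. Taking $h$ proportional to $1/m_j$ on $C_j$ gives the first bound below. Taking $h$ constant gives the second:
$$R(B)\ge\sum_j\frac1{m_j},\qquad R(w)\ge\frac{(L(w)-1)^2}{\sum_{v\in\mathcal U}d_v}.\tag{1}$$

### 3.2 Topologies that remember

Let $G$ be a connected, locally finite, undirected graph. Assume it is *quasi-transitive*, meaning that its automorphism group has finitely many vertex orbits. Finite connected graphs, lattices and Cayley graphs are examples. Fix a vertex $o$, and let $V_j$ be the ball of radius $j$ around it.

The *unrolling* $\mathcal G_n$ has layers $\mathcal A_\ell=\{\ell\}\times V_{n-\ell}$ for $1\le\ell\le n$. Nodes of $\mathcal A_1$ read the input. For $\ell\ge2$, the parents of $(\ell,x)$ are the nodes $(\ell-1,y)$ with $y=x$ or $y\sim x$. The output is $o_n=(n,o)$. This is the wiring of graph DGPs [7, 1], restricted to the ancestors of one output and with a common input to the first layer.

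**Theorem 2 (Memory is equivalent to superlinear growth).** Give all non-root nodes of $\mathcal G_n$ a common dimension $d$, independent of $n$. Kernels may depend on the node and on $n$. The following are equivalent.

- **(a)** For some $d$ and some radial kernels, the outputs $o_n$ do not forget.
- **(b)** The resistances $R(o_n)$ are bounded, for one and hence every $d$.
- **(c)** $\sup_{j\ge1}|V_j|/j=\infty$.
- **(d)** There is $d_0(G)$ such that, for all $d\ge d_0(G)$ and all $n$, some squared-exponential kernels give
$$1-k_{o_n}(r)\le r,\qquad \mathcal I_{o_n}(r)\ge re^{-7r}\qquad\text{for all }r>0.$$

If these conditions fail, then $\sup_r\mathcal I_{o_n}(r)\le C(G)\sqrt{d/\log n}$ for all radial kernels and all $n\ge2$.

The priors in (d) are faithful. They have bounded degrees, unit variances, lengthscales bounded below, and no input connection beyond the first layer.

On $\mathbb Z^D$, call the kernels *shift-invariant* if all nodes in a layer use the same kernel, with parents indexed by their offsets. The modules remain independent. Theorem 2 gives faithful priors exactly when $D\ge2$. Shift-invariance costs one dimension.

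**Theorem 3 (Shift-invariant kernels need three dimensions).** For $G=\mathbb Z^D$ and any fixed node dimension $d\ge1$, a faithful sequence with shift-invariant radial kernels exists if and only if $D\ge3$.

If the wiring can be chosen, the bounds (1) identify the width and size needed for memory. Call a DAG *layered* if the nodes of $\mathcal A_1$ have only the root as parent, and the nodes of each later layer $\mathcal A_\ell$ have their parents in $\mathcal A_{\ell-1}$.

**Theorem 4 (Minimal width and size).**

1. On any DAG, $\mathcal I_w(r)\ge\delta>0$ implies $\sum_{v\in\mathcal U}d_v\ge8\delta^2(L(w)-1)^2$.
2. Fix widths $m_1,\dots,m_{n-1}\ge4$, followed by a single output $o$, and put $S=\sum_\ell1/m_\ell$. Every layered DAG of scalar nodes with these widths has $\sup_r\mathcal I_o(r)\le(8S)^{-1/2}$. One of them, with indegree at most four and squared-exponential kernels, satisfies
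$$1-k_o(r)\le r,\qquad \mathcal I_o(r)\ge r\exp(-10e^{8S}r)\qquad\text{for all }r>0.$$

Taking $m_\ell=n$ gives a faithful sequence with $L(o)=n$ and at most $n^2$ scalar nodes.

### 3.3 Robust memory requires short paths from the input

The constructions above are tuned, and no topology removes the need for tuning. For $\beta\in\mathbb R$, replace every $\kappa_v(z)$ by $\kappa_v(e^\beta z)$. This multiplies all lengthscales by $e^{-\beta/2}$. Write $k_w^\beta$ and $\mathcal I_w^\beta$ for the resulting quantities.

**Theorem 5 (The window of memory).**

1. For every DAG, all radial kernels, every $w\in\mathcal U$ and every $r>0$,
$$\int_{\mathbb R}\mathcal I_w^\beta(r)\,d\beta\le\frac1{L(w)}.$$
2. For the models constructed in Theorem 2(d), the integral at $w=o_n$ is at least $c(r)/L(o_n)$, with $c(r)>0$ independent of $n$.
3. On any unrolling, fix a common dimension, a common variance and a common first-layer kernel. Suppose that for $\ell\ge2$ the kernel at $(\ell,x)$ depends only on $x$ and belongs to a fixed finite list. Then the outputs forget, whatever these kernels are.

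If $\mathcal I_w^\beta(r)\ge\delta$ on a set of $\beta$ of measure $\eta$, then $L(w)\le1/(\delta\eta)$. Similarly, under a hyperprior on $\beta$ with density at most $A$, the averaged correlation satisfies
$$|\bar k_w(r)-\bar k_w(r')|\le\frac{A\,|\log(r/r')|}{L(w)}.$$
Neither bound involves degrees, widths or node dimensions. Large indegree or outdegree therefore cannot give a distant node robust memory of its input.

## 4 Discussion

### 4.1 Relation to Earlier Work

**DGP models.** The results of [1, 5] on compositional priors concern whether contrasts vanish. The ergodic theorem of [6] treats squared-exponential chains with a fixed kernel, and gives convergence for deterministic designs. Theorems 1 and 5(1) apply to arbitrary DAGs with kernels that vary by node and by depth.

**Neural networks.** For fully connected networks, sums of reciprocal widths govern gradient fluctuations [8], and infinite-width depth scales diverge at a critical initialisation [9]. Theorems 1 and 5 are finite-width counterparts on general DAGs. Path statistics of architectures are related to training in [10]. Resistance between two vertices of the base graph controls over-squashing in [11], whereas our resistance is taken along depth. The question is also analogous to broadcasting on trees and grids [12, 13].

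**Methods.** Theorem 1 uses a change of measure of Mermin–Wagner type [15], as in fluctuation lower bounds such as [16]. The positive results use the second-moment method for directed polymers [17]. The negative part of Theorem 3 adapts the change-of-measure method for polymers [18]. Oriented paths in three dimensions with exponential intersection tails were constructed in [19]. Those paths have memory, while a choice of lengthscales encodes a Markov chain. Our planar chain draws instead on superdiffusion in layered flows [20] and enhanced dissipation by Weierstrass shears [21]. Branching representations of infinite-width kernels appear in [22]. The process in Lemma 1 is a branching random walk in a random environment, as in [23].

### 4.2 Open Challenges and Future Directions

We prove that bounded resistance is sufficient for quasi-transitive unrollings, and we determine which width profiles admit memory. We do not characterise memory on arbitrary DAGs. The smallest admissible $d_0(\mathbb Z^2)$ is unknown. Theorem 3 also leaves open whether shift-invariant planar priors can avoid forgetting without being faithful.

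Assumption 1 excludes linear kernel components and non-zero mean functions. Our constructions are close to linear away from their first and last layers. Proposition 1 fixes the sample size, so it makes no claim when the data grow with depth.

## References

[1] F. L. Perlino, O. Hamelijnck, A. M. Johansen, T. Damoulas. Deep Gaussian processes on directed acyclic graphs. arXiv:2607.09645, 2026.

[2] A. Damianou, N. Lawrence. Deep Gaussian processes. AISTATS, 2013.

[3] R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

[4] D. Duvenaud, O. Rippel, R. Adams, Z. Ghahramani. Avoiding pathologies in very deep networks. AISTATS, 2014.

[5] M. Dunlop, M. Girolami, A. Stuart, A. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 2018.

[6] M. Kozdoba, S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

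[7] N. Li et al. Stochastic deep Gaussian processes over graphs. NeurIPS, 2020.

[8] B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? NeurIPS, 2018.

[9] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.

[10] W. Chen et al. Deep architecture connectivity matters for its convergence: a fine-grained analysis. arXiv:2205.05662, 2022.

[11] M. Black, Z. Wan, A. Nayyeri, Y. Wang. Understanding oversquashing in GNNs through the lens of effective resistance. ICML, 2023.

[12] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 2000.

[13] A. Makur, E. Mossel, Y. Polyanskiy. Broadcasting on two-dimensional regular grids. *IEEE Trans. Inf. Theory*, 2022.

[14] R. Duffin. The extremal length of a network. *J. Math. Anal. Appl.*, 1962.

[15] C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.*, 1981.

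[16] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.

[17] E. Bolthausen. A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.*, 1989.

[18] H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.*, 2010.

[19] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.

[20] G. Matheron, G. de Marsily. Is transport in porous media always diffusive? A counterexample. *Water Resour. Res.*, 1980.

[21] D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 2021.

[22] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*, 2022.

[23] F. Comets, N. Yoshida. Branching random walks in space-time random environment: survival probability, global and local growth rates. *J. Theoret. Probab.*, 2011.

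[24] W. Woess. *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

[25] G. N. Watson. Three triple integrals. *Quart. J. Math.*, 1939.

## Appendix A. Two-case representation and standing notation

The letters $c,C$ denote positive constants that may change between lines. Put $\phi_v=1-\kappa_v$. This function is nondecreasing and concave, and it vanishes at zero. It is smooth and positive on the open orthant. Consequently, for $t\ge0$,
$$e^{-t}z\le z'\le e^tz\quad\Longrightarrow\quad e^{-t}\phi_v(z)\le\phi_v(z')\le e^t\phi_v(z).\tag{2}$$

Let $\xi_v,\xi_v'\sim\mathcal N(0,I_{d_v})$ be independent, and put $W_v=\|\xi_v\|^2/d_v$. Then $\mathbb EW_v=1$ and $\mathbb EW_v^2=1+2/d_v$. Define recursively
$$X_\rho=r,\qquad q_v=\phi_v\big((X_p)_{p\in\mathrm{Pa}(v)}\big),\qquad X_v=2d_v\tau_v^2W_vq_v.\tag{3}$$
The variable $q_v$ lies in $(0,1)$, is nondecreasing in $r$, and is independent of $\xi_v$.

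**Lemma 1 (Two-case law).** The network at inputs $a,b$ can be realised, jointly over all nodes, by
$$F_v(a)-F_v(b)=\tau_v\sqrt{2q_v}\,\xi_v,\qquad F_v(a)+F_v(b)=\tau_v\sqrt{2(2-q_v)}\,\xi_v'.$$
Moreover, there are finite random variables $\Lambda_v\ge0$, not depending on $r$, with $1-q_v=\mathbb E[e^{-r\Lambda_v}\mid W]$. Hence
$$k_v(r)=1-\mathbb Eq_v=\mathbb Ee^{-r\Lambda_v},\qquad \mathcal I_v(r)=\mathbb E[r\,\partial_rq_v]=\mathbb E[r\Lambda_ve^{-r\Lambda_v}].$$

*Proof.* Proceed in topological order. Given the earlier nodes, the $d_v$ coordinate pairs of $(F_v(a),F_v(b))$ are independent centred Gaussians with variances $\tau_v^2$ and correlation $1-q_v$. Their sums and differences are independent and have the stated variances. In particular $\|F_v(a)-F_v(b)\|^2=X_v$.

Given $W$, define a particle system that moves against the edges. A particle at $v$ draws $s\sim\nu_v$. It sends an independent $\mathrm{Poisson}(2d_p\tau_p^2W_ps_p)$ number of particles to each non-root parent $p$. If $\rho$ is a parent, it also deposits mass $s_\rho$ there. Particles act independently. Let $\Lambda_v$ be the total mass deposited, starting from one particle at $v$. By induction and the Poisson generating function,
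$$\mathbb E[e^{-r\Lambda_v}\mid W]=\int\exp\Big(-\sum_{p\in\mathrm{Pa}(v)}s_pX_p\Big)\nu_v(ds)=1-q_v.\qquad\square$$

*Proof of Proposition 1.* Take jointly measurable versions of the modules, which exist because their kernels are continuous. Write $\Delta_w(r)=\tau_w\sqrt{2q_w(r)}\,\xi_w$, using the same noise for all $r$. Since $(\sqrt q-\sqrt{q'})^2\le|q-q'|$ and $q_w$ is monotone in $r$,
$$\mathbb E\|\Delta_w(r)-\Delta_w(1)\|^2\le2d_w\tau_w^2|k_w(r)-k_w(1)|\to0.$$
For a fixed vector $t$, the function $\psi(r)=\mathbb Ee^{\mathrm i\langle t,\Delta_B(r)\rangle}$ therefore satisfies $\psi(r)-\psi(1)\to0$ for every $r>0$.

Put $\Phi_t(\mu)=\int e^{\mathrm i\langle t,F_B(x)\rangle}\mu(dx)$. For non-atomic $\mu,\mu'$, the measure $(\mu-\mu')^{\otimes2}$ has total mass zero and does not charge the diagonal. Dominated convergence gives
$$\mathbb E|\Phi_t(\mu)-\Phi_t(\mu')|^2=\iint\big[\psi(\|x-y\|^2)-\psi(1)\big]\,d(\mu-\mu')^{\otimes2}\to0.$$
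The characteristic function of $(F_B(x_i))_{i\le N}$ is $\mathbb E\prod_i\Phi_{t_i}(\mu_i)$, and $|\Phi|\le1$. So the difference between the characteristic functions under the two designs tends to zero pointwise.

After Gaussian noise is added, Fourier inversion shows that the difference of densities tends to zero uniformly. Both sequences of laws are tight, because each coordinate has a fixed Gaussian marginal. Convergence in total variation follows. $\square$

## Appendix B. Proof of Theorem 1

We run the network at $r$ and $r'$, and gradually absorb the discrepancy into the noise.

Assume $R(B)>0$. Let $h$ be an optimal admissible function and put $t=|\log(r'/r)|$. Define
$$u_\rho=0,\qquad u_v=h_v+\min_{p\in\mathrm{Pa}(v)}u_p,\qquad t_v=t(1-u_v)_+,\qquad t_v^-=\max_{p\in\mathrm{Pa}(v)}t_p.$$
Then $0\le t_v^--t_v\le\min(t,th_v)$. Admissibility gives $t_v^-=t_v=0$ on $B$.

Run (3) with input $r$ and noise $\xi$. In topological order, construct a second solution $(\tilde q,\tilde X)$ with input $r'$ and noise $\tilde\xi_v=e^{-s_v/2}\xi_v$, where
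$$s_v=\Big(1-\frac{t_v}{t_v^-}\Big)\log\frac{\tilde q_v}{q_v},$$
and $s_v=0$ if $t_v^-=0$.

We claim that $|\log(\tilde X_v/X_v)|\le t_v$ for all $v$. This holds at the root. If it holds at the parents of $v$, then (2) gives $|\log(\tilde q_v/q_v)|\le t_v^-$. The claim at $v$ follows from
$$\log(\tilde X_v/X_v)=\log(\tilde q_v/q_v)-s_v.$$
The same bound gives $|s_v|\le\min(t,th_v)$. On $B$ we obtain $\tilde q_v=q_v$ and $\tilde\xi_v=\xi_v$.

Each $s_v$ is a function of the earlier noises, and the triangular map $\xi\mapsto\tilde\xi$ is invertible. Given its earlier coordinates, $\tilde\xi$ therefore has $v$-coordinate distributed as $\mathcal N(0,e^{-s_v}I_{d_v})$. The chain rule for relative entropy gives
$$\mathrm{KL}\big(\mathrm{Law}(\tilde\xi)\,\|\,\mathrm{Law}(\xi)\big)=\sum_v\frac{d_v}2\,\mathbb E[e^{-s_v}-1+s_v]\le\frac{e^tt^2}4\sum_vd_vh_v^2=\frac{e^tt^2}{4R(B)}.$$

Let $O(r,\xi)=(q_v,\xi_v)_{v\in B}$. We have shown that $O(r,\xi)=O(r',\tilde\xi)$. By Pinsker's inequality, the laws of $O(r,\xi)$ and $O(r',\xi)$ are within $e^{t/2}t/\sqrt{8R(B)}$ in total variation. Divide the interval between $\log r$ and $\log r'$ into $M$ equal pieces, use the triangle inequality, and let $M\to\infty$. This removes the factor $e^{t/2}$.

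By Lemma 1, the values at $B$ are a fixed function of $O$ and the independent noise $\xi'$. This proves the first bound. Since $q_w\in[0,1]$, the choice $B=\{w\}$ also gives
$$|k_w(r)-k_w(r')|\le t/\sqrt{8R(w)}.$$
Letting $r'\to r$ proves the second bound. $\square$

## Appendix C. Memory from routings with few collisions

### C.1 Turning a Markov chain into lengthscales

Consider a layered DAG with output $o\in\mathcal A_n$, common dimension $d$ and unit variances. A *routing* assigns to each non-root node $v$ a probability vector $P(v,\cdot)$ on its parents. It defines a Markov chain that runs towards the root.

Let $\pi(v)$ be the probability that the chain from $o$ visits $v$. Let $J_v$ count the nodes, other than $v$ and $\rho$, visited by both of two independent chains from $v$. Put
$$H(v)=\mathbb E(1+2/d)^{J_v}.$$
Given $\alpha_1,\dots,\alpha_n>0$, use the squared-exponential kernels
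$$\kappa_v(z)=e^{-\alpha_1z}\quad(v\in\mathcal A_1),\qquad \kappa_v(z)=\exp\Big(-\frac{\alpha_\ell}{2d\alpha_{\ell-1}}\sum_pP(v,p)z_p\Big)\quad(v\in\mathcal A_\ell,\ \ell\ge2).\tag{4}$$

**Lemma 2 (Routing bound).** With $\mathcal H=\sum_{\ell=1}^n\alpha_\ell\sum_{v\in\mathcal A_\ell}\pi(v)H(v)$,
$$1-k_o(r)\le\alpha_nr,\qquad \mathcal I_o(r)\ge\alpha_nre^{-\mathcal Hr}.$$

*Proof.* Recursion (3) becomes $q_v=1-e^{-S_v}$. Here $S_v=\alpha_1r$ on $\mathcal A_1$, and on later layers
$$S_v=\frac{\alpha_\ell}{\alpha_{\ell-1}}\sum_pP(v,p)W_pq_p.$$
Differentiating at $r=0$ gives $q_v'(0)=\alpha_\ell Z_v$, where $Z_v=1$ on $\mathcal A_1$ and $Z_v=\sum_pP(v,p)W_pZ_p$ otherwise. Thus $Z_v$ is the average, over the chain from $v$, of the product of the weights visited after $v$. Expanding the square gives $\mathbb EZ_v=1$ and $\mathbb EZ_v^2=H(v)$.

Lemma 1 gives $\mathbb E[\Lambda_v\mid W]=q_v'(0)$ and $\mathbb E[\Lambda_v^2\mid W]=-q_v''(0)$. We also have $-q_v''(0)=S_v'(0)^2-S_v''(0)$, and $W_p$ is independent of $q_p$. Therefore
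$$\frac{\mathbb E\Lambda_v^2}{\alpha_\ell}=\alpha_\ell H(v)+\sum_pP(v,p)\frac{\mathbb E\Lambda_p^2}{\alpha_{\ell-1}},$$
where the sum is absent when $\ell=1$. Iterating gives $\mathbb E\Lambda_o=\alpha_n$ and $\mathbb E\Lambda_o^2=\alpha_n\mathcal H$.

The first claim follows from $1-e^{-x}\le x$. For the second, Jensen's inequality under the size-biased law of $\Lambda_o$ gives
$$\mathbb E[\Lambda_oe^{-r\Lambda_o}]\ge\mathbb E\Lambda_o\,\exp\big(-r\,\mathbb E\Lambda_o^2/\mathbb E\Lambda_o\big).\qquad\square$$

Unless stated otherwise, we take
$$\alpha_\ell=\min(\ell,n+1-\ell)^{-2}.\tag{5}$$
Then $\alpha_1=\alpha_n=1$, successive ratios lie in $[1/4,4]$, and $\sum_\ell\alpha_\ell\le\pi^2/3$.

**Lemma 3 (Khas'minskii's bound).** Suppose that $\mathbb EJ_v\le g<d/2$ whenever $\pi(v)>0$. Under (5),
$$\mathcal H\le\frac{\pi^2/3}{1-2g/d}.$$
In particular, $\mathcal H\le7$ when $d\ge4g$.

*Proof.* The variable $\binom{J_v}i$ counts $i$-tuples of common nodes, listed in the order visited. Applying the Markov property at each of them gives $\mathbb E\binom{J_v}i\le g^i$. Hence $H(v)\le\sum_i(2g/d)^i$. $\square$

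**Sharpness of Theorem 1.** On a chain, $R(o)=(n-1)/d$. In (4), take $\alpha_n=1$ and $\alpha_\ell=\epsilon$ for $\ell<n$. As $\epsilon\to0$ we have $k_o(r)\to\mathbb Ee^{-rZ}$, where $Z=\prod_{\ell<n}W_\ell$. Also $\operatorname{Var}(\log Z)\le CR(o)$. By Chebyshev's inequality, the limit decreases by a fixed positive amount over an interval of $\log r$ of length $C(1+\sqrt{R(o)})$. Hence $\sup_r\mathcal I_o(r)\ge c/(1+\sqrt{R(o)})$ for small $\epsilon$.

### C.2 Proof of Theorem 4

Part 1 and the upper bound in part 2 follow from Theorem 1 and (1).

For the construction, give each node beyond $\mathcal A_1$ an independent, uniformly random set of four parents in the preceding layer. Route uniformly among them. Here $1+2/d=3$.

Let $H_\ell^=$ be the expectation of $3^J$, over the wiring and two chains started at the same node of $\mathcal A_\ell$. Define $H_\ell^{\ne}$ likewise for distinct starting nodes. Both equal one when $\ell=1$. Conditioning on the next step gives
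$$H_{\ell+1}^==\tfrac34H_\ell^=+\tfrac34H_\ell^{\ne},\qquad H_{\ell+1}^{\ne}=\frac3{m_\ell}H_\ell^=+\Big(1-\frac1{m_\ell}\Big)H_\ell^{\ne}.$$
Thus $\max(H_\ell^=/3,H_\ell^{\ne})$ grows by a factor of at most $1+8/m_\ell$ at each step, and $H_\ell^=\le3e^{8S}$.

For $v\in\mathcal A_\ell$, the quantity $\pi(v)$ depends on the parent sets of layers after $\ell$. The quantity $H(v)$ depends on those of layers up to $\ell$. They are independent, so
$$\mathbb E\mathcal H=\sum_\ell\alpha_\ell H_\ell^=\le\pi^2e^{8S}.$$
Some wiring has $\mathcal H\le10e^{8S}$, and Lemma 2 applies. $\square$

## Appendix D. Unrolled graphs

### D.1 A planar Markov chain with finitely many collisions

Two simple random walks in the plane collide infinitely often. We add a drift that separates them at every scale and from every starting point. For $x\in\mathbb Z$, put
$$b(x)=\frac12+\frac14\sum_{j\ge1}2^{-j}\cos(4^{-j}x)\in\Big[\frac14,\frac34\Big].$$
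Let $Q$ be the chain on $\mathbb Z^2$ that moves from $(x,y)$ to $(x+e,y+e')$. Here $e$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $e'$ is an independent $\mathrm{Bernoulli}(b(x))$ variable.

**Lemma 4 (Uniform superdiffusion).** For all $n\ge1$,
$$\sup_{z}\sum_{z'}Q^n(z,z')^2\le Cn^{-9/8}.$$

*Proof.* Take the Fourier transform in $y$ at frequency $\theta\in[-\pi,\pi]$, and put $\zeta=e^{\mathrm i\theta}-1$. One step acts on $\ell^2(\mathbb Z)$ as
$$T_\theta=A(1+\zeta b).$$
Here $b$ acts by multiplication, and $A$ is the lazy-walk operator, with Fourier multiplier $a(\omega)=\cos^2(\omega/2)$. Since
$$|1+\zeta b(x)|^2=1-b(x)(1-b(x))|\zeta|^2\le1-\tfrac3{16}|\zeta|^2,\tag{6}$$
the operator $T=T_\theta$ is a contraction. We shall prove that
$$\|T_\theta^n\|^2\le C\exp(-cn|\theta|^{8/5}).\tag{7}$$

By (6), it suffices to treat small $\theta\ne0$. Let $s=4^j\ge4$ be the largest power of four with $s^{5/2}|\zeta|\le1/1152$. Put $M=s^2$ and $\eta=M|\zeta|$. Then
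$$cs^{-1/2}\le\eta\le s^{-1/2}/1152.\tag{8}$$
Fix a unit vector $f$, and set $f_i=T^if$ and $\delta^2=1-\|f_{3M}\|^2$. We show that $\delta\ge c/s$. We may assume $\delta\le1/20$.

*Step 1: small loss forces low frequencies.* Let $\Pi$ project onto frequencies $|\omega|\ge1/(4s)$. On this set, $1-a(\omega)^2\ge\omega^2/\pi^2\ge1/(16\pi^2M)$. Applying this to $(1+\zeta b)f_{i-1}$ gives
$$\|f_{i-1}\|^2-\|f_i\|^2\ge\frac{\|\Pi f_i\|^2}{16\pi^2M}.$$
Sum over $1\le i\le3M$. There are indices $i_1\in[1,M]$ and $i_2\in(2M,3M]$ at which $\|\Pi f_i\|\le4\pi\delta$. Put $N=i_2-i_1\in[M,3M]$ and $u=(I-\Pi)f_{i_1}$. Then
$$\|u\|^2\ge1-(1+16\pi^2)\delta^2\ge\tfrac14,\qquad \|\Pi T^Nu\|\le8\pi\delta.\tag{9}$$

*Step 2: the drift creates higher frequencies.* Since $N|\zeta|\le3\eta\le1$, expansion in $\zeta$ gives
$$T^N=A^N+\zeta\sum_{i=0}^{N-1}A^{N-i}bA^i+E,\qquad \|E\|\le(N|\zeta|)^2\le9\eta^2.$$
Let $\Pi'$ project onto $|\omega-1/s|<1/(4s)$. Its range is contained in that of $\Pi$, and $\Pi'A^Nu=0$.

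The function $b$ contains the mode $\frac18s^{-1/2}e^{\mathrm ix/s}$. Every other frequency of $b$ is at distance at least $3/(4s)$ from $1/s$. The spectrum of $u$ lies in $|\omega|<1/(4s)$, so only this mode survives the projection $\Pi'$. The projected first-order term therefore has Fourier transform
$$\frac{\zeta}{8\sqrt s}\;\hat u(\omega-1/s)\sum_{i=0}^{N-1}a(\omega)^{N-i}a(\omega-1/s)^i.$$
On its support, both frequencies are at most $5/(4s)$ in absolute value. Each summand is thus at least $(1-25/(64M))^{3M}\ge1/4$, since $M\ge16$. The projected term has norm at least $\eta/(64\sqrt s)$. By (8) and (9),
$$8\pi\delta\ge\frac{\eta}{64\sqrt s}-9\eta^2\ge\frac\eta{128\sqrt s}\ge\frac cs.$$

*Step 3: conclusion.* We have shown that $\|T^{3s^2}\|^2\le1-c/s^2$. Hence $\|T^n\|^2\le Ce^{-cn/s^4}$. This gives (7), because $s^{-4}\ge c|\theta|^{8/5}$.

Pointwise, $|T_\theta^i\mathbf 1_x|\le A^i\mathbf 1_x$. Also $\|A^i\mathbf 1_x\|^2\le C(1+i)^{-1/2}$. For $z=(x,y)$, Plancherel's identity now yields
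$$\sum_{z'}Q^n(z,z')^2=\frac1{2\pi}\int_{-\pi}^\pi\|T_\theta^n\mathbf 1_x\|^2d\theta\le\frac C{\sqrt n}\int_{-\pi}^\pi\big\|T_\theta^{\lceil n/2\rceil}\big\|^2d\theta\le Cn^{-1/2-5/8}.\qquad\square$$

### D.2 Transferring the chain to other graphs

**Lemma 5 (Simulation).** Suppose $G$ has bounded degrees and is roughly isometric to $\mathbb Z^2$. There is $g<\infty$ such that every $\mathcal G_n$ has a routing with $\mathbb EJ_v\le g$ whenever $\pi(v)>0$.

*Proof.* There are $K$ and a map $\Psi$ from $\mathbb Z^2$ to the vertices of $G$ with
$$K^{-1}|z-z'|-K\le\operatorname{dist}_G(\Psi z,\Psi z')\le K|z-z'|+K.$$
After changing one value and enlarging $K$, we may assume $\Psi(0)=o$. For an integer $M>K^2$, put $\iota(z,i)=\Psi(M(2z+ie_1))$ for $i\in\{0,1\}$. This map is injective.

One step of $Q$ can be performed on $\iota(\mathbb Z^2,0)$ in seven rounds. The first six rounds treat the six possible increments $e$ in turn. In the round for $e$, a walker still at $\iota(z,0)$ jumps to $\iota(z+e,1)$ with the conditional $Q$-probability of $e$, given that no earlier increment was chosen. In the last round, a walker at $\iota(z,1)$ jumps to $\iota(z,0)$. Within a round, the jumps involve disjoint pairs of vertices at uniformly bounded distance.

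We implement a single jump along a geodesic $v_0,\dots,v_j$ as follows.

1. Apply the transpositions $(v_0v_1),\dots,(v_{j-2}v_{j-1})$ to the walker's position.
2. Move a walker at $v_{j-1}$ to $v_j$ with the required probability.
3. Apply the transpositions in reverse order.

Each step stays put or crosses one edge. A walker from $v_0$ performs the desired random jump, and a walker from any other vertex ends where it began.

Each geodesic in a round meets boundedly many others. We can therefore divide them into boundedly many classes of vertex-disjoint geodesics, and treat each class in parallel. After padding with idle steps, one step of $Q$ takes a fixed number $T$ of steps on $G$. Repeat this schedule, starting from the output layer, to define the routing.

A walker started at a node with $\pi(v)>0$ lies in $\iota(\mathbb Z^2,0)$ at the end of the current period. By convexity and Lemma 4, its law after $i$ further periods has squared $\ell^2$ norm at most $C(1+i)^{-9/8}$. By Cauchy–Schwarz, a single step on $G$ multiplies this squared norm by at most $1+\max\deg G$. The expectation $\mathbb EJ_v$ is the sum of the squared norms over time, so it is bounded uniformly in $v$ and $n$. $\square$

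### D.3 Proof of Theorem 2

We use the following classification [24, Thm. 5.13]: an infinite, connected, locally finite, quasi-transitive graph on which simple random walk is recurrent is roughly isometric to $\mathbb Z$ or to $\mathbb Z^2$.

Suppose that (c) fails. Applying (1) to the layers gives
$$R(o_n)\ge\sum_{j=1}^{n-1}\frac1{d|V_j|}\ge\frac{c\log n}d.$$
So (b) fails. Theorem 1 gives the stated rate, and (a) fails too.

Suppose that (c) holds. We find routings with uniformly bounded $\mathbb EJ_v$.

If $G$ is recurrent, then it is roughly isometric to $\mathbb Z^2$, since finite graphs and graphs roughly isometric to $\mathbb Z$ violate (c). Lemma 5 applies.

If $G$ is transient, move to each neighbour with probability $1/(1+\max\deg G)$, and otherwise stay put. This kernel $P$ is symmetric and transient. For $v=(\ell,x)$,
$$\mathbb EJ_v\le\sum_{j\ge1}\sum_yP^j(x,y)^2=\sum_{j\ge1}P^{2j}(x,x).\tag{10}$$
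The last sum is finite, and by quasi-transitivity it takes finitely many values.

In both cases we obtain a bound $g$. Lemmas 2 and 3 give (d) for $d\ge4g$. Finally, (d) implies (a) directly, and it implies (b) by Theorem 1. $\square$

### D.4 Proof of Theorem 3

The case $D=1$ follows from Theorem 2.

*The case $D\ge3$.* Route within three coordinates using $P=(I+6U)/7$, where $U$ is simple random walk on $\mathbb Z^3$. The kernels (4) are then shift-invariant. Watson's integral [25] gives $u:=\sum_{j\ge0}U^j(0,0)<1.517$. We have $I-P=\frac67(I-U)$ and $I+P=\frac87(I+\frac34U)$. Since $U$ returns only at even times,
$$\sum_{j\ge0}P^{2j}(0,0)=\frac12\Big[\frac76u+\frac78\sum_{j\ge0}\Big(\frac9{16}\Big)^jU^{2j}(0,0)\Big]\le\frac12\Big[\frac76u+\frac78\Big(1+\frac9{16}(u-1)\Big)\Big]<1.45.$$
By (10), Lemma 3 applies with $g=0.45$ for every $d\ge1$. Lemma 2 then gives a faithful sequence.

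*The case $D=2$.* Suppose that $1-k_{o_n}(r)\le Cr$ for all $n,r$. Letting $r\to0$ gives $\mathbb E\Lambda_{o_n}\le C$.

Consider the particle system of Lemma 1. By shift-invariance, the mean number of particles sent along an edge is the weight $W$ of its destination, multiplied by a coefficient that depends only on the layer and the offset. Thus $\mathbb E\Lambda_{o_n}$ is the mean first-layer deposit times the product, over later layers, of the sums of these coefficients. Every factor is positive, so every factor is finite. Normalising the coefficients in each layer gives
$$\mathbb E[\Lambda_{o_n}\mid W]=Z\,\mathbb E\Lambda_{o_n},\qquad Z=\mathbf E_\gamma\prod_{j=1}^{n-1}W_{(n-j,\gamma_j)},$$
where $\gamma$ has independent steps of length at most one. It follows that $1-k_{o_n}(1)\le C\,\mathbb E\min(1,Z)$.

Put $S=\sum_{j<n}1/j$. For $K\ge1$, let $D_j$ be the set of sites of $V_j$ within distance $K\sqrt j$ of $\mathbf E\gamma_j$. Then $|D_j|\le CK^2j$ and $\mathbf P(\gamma_j\notin D_j)\le K^{-2}$. Define
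$$T=\sum_{j<n}\frac1j\sum_{x\in D_j}\big(W_{(n-j,x)}-1\big).$$
Under $\mathbb P$, this variable has mean zero and variance at most $CK^2S$.

The probability measure $Z\,d\mathbb P$ is obtained by drawing $\gamma$ and size-biasing the weights along it. Size-biased weights have mean $1+2/d$ and variance at most $6$. Given $\gamma$, the variable $T$ therefore has variance at most $CK^2S$ and mean
$$\frac2d\sum_{j<n}\frac1j\mathbf 1\{\gamma_j\in D_j\}.$$
By Markov's inequality, this mean is at least $S/d$ except on a set of paths of probability at most $2/K^2$. Chebyshev's inequality gives
$$\mathbb E\min(1,Z)\le\mathbb P\Big(T>\frac S{2d}\Big)+\mathbb E\Big[Z;\,T\le\frac S{2d}\Big]\le\frac{Cd^2K^2}S+\frac2{K^2}.$$
Take $K^2=\sqrt S$. Then $k_{o_n}(1)\to1$, so the sequence is not faithful. $\square$

## Appendix E. Proof of Theorem 5

*Part 1.* Fix the noise in (3), where now $q_v=\phi_v(e^\beta(X_p)_p)$. Write a dot for $r\,\partial_r$. We show by induction that
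$$0\le\dot X_v\le X_v,\qquad \partial_\beta X_v\ge L(v)\dot X_v.$$
Both statements hold at the root, where $L(\rho)=0$.

At a non-root node, put $a_p=e^\beta(\partial_p\phi_v)(e^\beta X)\ge0$. Concavity and $\phi_v(0)=0$ give $\sum_pa_pX_p\le q_v$. Hence
$$0\le\dot q_v=\sum_pa_p\dot X_p\le q_v,$$
$$\partial_\beta q_v=\sum_pa_p(X_p+\partial_\beta X_p)\ge\sum_pa_p(1+L(p))\dot X_p\ge L(v)\dot q_v.$$
Multiplying by $2d_v\tau_v^2W_v$ completes the induction.

Since $q_w\in[0,1]$, integration gives $L(w)\int\dot q_w\,d\beta\le1$. Take expectations and use Lemma 1.

*Part 2.* In (4), the rescaling replaces $\alpha_\ell$ by $e^{\ell\beta}\alpha_\ell$. For $|\beta|\le1/n$, Lemma 2 gives $\mathcal I_{o_n}^\beta(r)\ge e^{-1}re^{-7er}$. Integrate over this interval and use $L(o_n)=n$.

*Part 3.* Start the particle system of Lemma 1 at $o_n$, and let $N_j$ be the number of particles in layer $n-j$. The kernels do not depend on the layer, so one process $(N_j)_{j\ge0}$ serves for all $n$. If $\kappa_1$ is the first-layer kernel, then
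$$k_{o_n}(r)=\mathbb E\,\kappa_1(r)^{N_{n-1}}.$$

Given the weights, a particle at vertex $x$ has no offspring with probability $\kappa_x((2d\tau^2W_p)_p)$. Every radial kernel satisfies $\kappa(z)\ge ce^{-C\|z\|_1}$, and there are finitely many kernels. Therefore
$$p_0:=\min_x\exp\mathbb E\log\kappa_x\big((2d\tau^2W_p)_p\big)>0.$$
The weights in the next generation are independent of the current particle positions. By Jensen's inequality, given these positions, $N_{j+1}=0$ with probability at least $p_0^{N_j}$. Extinction occurs at most once, so
$$\sum_j\mathbb E\big[p_0^{N_j};\,N_j\ge1\big]\le1.$$
Hence $\mathbb P(1\le N_j\le K)\to0$ for every $K$. Since $\kappa_1(r)<1$ for $r>0$, it follows that
$$k_{o_n}(r)\to\mathbb P(N_j=0\text{ for some }j).$$
This limit does not depend on $r$. $\square$
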